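\documentclass[11pt]{article}

\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\Rp}{\mathbb{R}_{\ge 0}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Ss}{\mathcal{S}}
\newcommand{\Uu}{\mathcal{U}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Lip}{\mathrm{Lip}}
\newcommand{\Bnd}{\mathrm{Bnd}}
\newcommand{\bd}{\mathrm{bd}}
\newcommand{\Zs}{Z_{\mathrm{safe}}}
\newcommand{\Zu}{\underline{Z}_{\mathrm{safe}}}
\newcommand{\ZN}{Z_{\mathcal{N}}}
\newcommand{\Zd}{Z_{\mathrm{dyn}}}
\newcommand{\gs}{\gamma_{\mathrm{safe}}}
\newcommand{\gu}{\gamma_{\mathrm{unsafe}}}
\newcommand{\gd}{\gamma_{\mathrm{dyn}}}

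\title{A Short Proof of the Safety Guarantees for\\ Robust Output Control Barrier Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
This paper gives short proofs of the two theorems of Lindemann, Robey, Jiang, Das, Tu, and Matni on robust output control barrier functions (ROCBFs). The first says that an output feedback law obeying the ROCBF inequality for a function $h$ preserves $h\ge 0$, despite bounded model and estimation errors. We obtain this invariance by differentiating $\min\{h,0\}^2$ once. No comparison system, tangent cone, exit time, or Dini derivative is involved. Local existence of solutions then gives completeness when the safe set is compact and the closed-loop dynamics are locally bounded. The second theorem says that a function fitted to expert demonstrations is a ROCBF when its margins dominate certain Lipschitz bounds. Here we condense the known estimates into one direct argument, with unchanged constants. As in the original proof, the bound on the estimation error must cover the demonstrations, and we show that the theorem fails otherwise. Openness of the measurement domain is understood in the state space.
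\end{abstract}

\section{Introduction}

A controller that is trusted with safety has to work with an imperfect model and an imperfect view of the state. A lane keeping system, for instance, knows the tire forces only approximately and infers its position from images. Lindemann et al.\ \cite{source} treat this situation with robust output control barrier functions (ROCBFs), and their guarantee has two parts. A ROCBF certifies forward invariance of a set \cite[Theorem~1]{source}, and a function that satisfies finitely many data constraints with enough margin is a ROCBF \cite[Theorem~2]{source}. Since these results are meant for certification, their proofs should be easy to audit. In this paper, we prove both from the definitions. Beyond calculus, the two proofs use only the local existence theorem for differential equations.

\subsection{Related Work}

The term by which a ROCBF absorbs estimation errors comes from the measurement-robust barrier functions of Dean et al.\ \cite{dean}. Once model and estimation errors are absorbed, one is left with the usual barrier inequality $\dot h\ge-\alpha(h)$ of \cite{ames}. Existing proofs differ in how they pass from this inequality to $h\ge0$.

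\textbf{Tangency and comparison:} The authors in \cite{xu} apply Nagumo's theorem. That route needs unique solutions and a nonvanishing gradient on $\{h=0\}$, see \cite[Proposition~2]{konda}, and neither is assumed here. The proof in \cite{source} introduces the equation $\dot v=-\alpha(v)$ and invokes a lemma on its solutions together with the comparison lemma \cite[Lemmas~4.4 and~3.4]{khalil}. Comparison with minimal solutions, as developed in \cite{konda}, allows more general functions $\alpha$.

\textbf{Direct arguments:} It is known that monotonicity of the barrier just outside the set is what matters \cite{maghenem}. The simplest proofs that we know exploit this in one of two ways. The first supposes that $h$ becomes negative, locates the last preceding zero, and reaches a contradiction by the mean value theorem; see \cite[Appendix~A]{kamaldar} for a recent mean value proof. The second shows that a nonnegative measure of constraint violation cannot grow, which is done with Dini derivatives in \cite{ravish}. The nonsmooth function $\max\{-h,0\}$ already appears in \cite{xu}, as a Lyapunov function for the safe set. Our proof is closest to this second group. Its device, multiplying an inequality by the negative part of the unknown, is borrowed from Stampacchia's truncation method for maximum principles \cite{stampacchia}; see also \cite{wachsmuth}.

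\textbf{Certificates from data:} The idea of extending sampled barrier constraints to a neighborhood by Lipschitz bounds, with the demonstrated inputs as witnesses, is taken from Robey et al.\ \cite{robey}. It is carried over to output measurements in \cite{source}.

\subsection{Contributions}

We reduce the invariance claim of \cite[Theorem~1]{source} to two displayed lines, \eqref{eq:pointwise} and \eqref{eq:energy}. The first absorbs the uncertainties and the second is the chain rule for a continuously differentiable function. Compared with \cite{source}, this removes the auxiliary equation and both lemmas used to handle it. Compared with the direct arguments, which are already elementary, the gain is smaller: no times along the trajectory are selected and no nonsmooth function is differentiated.

We then prove \cite[Theorem~2]{source} in one argument that replaces three propositions and a lemma. This part shortens the estimates of \cite{robey,source} and does not introduce a new mechanism. We also check that the learned set is compact and fits the first theorem. A few conventions that \cite{source} uses without listing them in its theorems are made explicit, and Appendix~\ref{app:conv} shows that none of them can be dropped.

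\section{Background and Problem Formulation}
\label{sec:background}

We write $\|\cdot\|$ for vector norms and the matrix norms they induce, $\|\cdot\|_\star$ for the dual norm, and $\B_r(c)$ for the closed ball of radius $r$ about $c$. Consider the system
\begin{align}\label{eq:system}
\dot x=F(x,t)+G(x,t)u,\qquad y=Y(x),\qquad u=U(y,t),
\end{align}
with state $x\in\RR^n$, measurement $y\in\RR^p$, and input $u\in\Uu\subseteq\RR^m$. The map $Y$ has a left inverse $X$, so that $X(Y(x))=x$. The plant $(F,G,Y)$ is known only through a model.

\begin{assumption}\label{ass:model}
Functions $\hat F,\hat G,\hat X$ and nonnegative functions $\Delta_F,\Delta_G,\Delta_X$ are given such that, for all $x\in\RR^n$, $t\ge0$, and $y\in Y(\RR^n)$,
\begin{gather*}
\|\hat F(x,t)-F(x,t)\|\le\Delta_F(x,t),\qquad \|\hat G(x,t)-G(x,t)\|\le\Delta_G(x,t),\\
\|\hat X(y)-X(y)\|\le\Delta_X(y).
\end{gather*}
These six functions and $F,G,Y$ are locally Lipschitz in $x$ or $y$. Those that depend on $t$ are piecewise continuous and bounded in $t$.
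\end{assumption}

The control law is defined on $\Y\times\Rp$ for a set $\Y\subseteq\RR^p$. We require that
\[
\Omega:=Y^{-1}(\Y)
\]
be open, which is true whenever $\Y$ is open. The closed-loop vector field is
\[
f(x,t):=F(x,t)+G(x,t)U(Y(x),t),\qquad (x,t)\in\Omega\times\Rp .
\]
A \emph{solution} is a locally absolutely continuous map $x:\I\to\Omega$, on an interval $\I\subseteq\Rp$ containing $0$, with $\dot x=f(x,t)$ almost everywhere. It is \emph{maximal} if it has no proper extension. Solutions need not be unique.

As usual, a function described as continuous in its first and piecewise continuous in its second argument is understood to be bounded on compact sets. We use Carath\'eodory's existence theorem in the following form \cite[Chapter~2]{coddington}: \emph{if $\Omega$ is open and $f:\Omega\times\Rp\to\RR^n$ is continuous in $x$, measurable in $t$, and bounded on compact sets, then for each $(\xi,T)\in\Omega\times\Rp$ the equation $\dot x=f(x,t)$ has an absolutely continuous solution with $x(T)=\xi$ on $[T,T+\delta]$ for some $\delta>0$.}

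The problem is to certify that a set $\Cc$ inside a prescribed safe set $\Ss\subseteq\RR^n$ is \emph{robustly output controlled forward invariant} under $U$. This means that, whichever admissible plant is the true one, every maximal solution starting in $\Cc$ is defined on $[0,\infty)$ and stays in $\Cc$. Accordingly, $(F,G,Y)$ denotes from now on an arbitrary plant satisfying the stated hypotheses. The proofs are given in the appendices.

\section{Robust Output Control Barrier Functions}
\label{sec:rocbf}

Fix a twice continuously differentiable function $h:\RR^n\to\RR$. For a locally Lipschitz, strictly increasing function $\alpha:\RR\to\RR$ with $\alpha(0)=0$, put
\begin{align*}
B(x,t,u):={}&\langle\nabla h(x),\hat F(x,t)+\hat G(x,t)u\rangle+\alpha(h(x))\\
&-\|\nabla h(x)\|_\star\big(\Delta_F(x,t)+\Delta_G(x,t)\|u\|\big).
\end{align*}
Let $\Lip_B(y,t,u)$ be the Lipschitz constant of $B(\cdot,t,u)$ on the ball $\mathcal X(y):=\B_{\Delta_X(y)}(\hat X(y))$.

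\begin{definition}[\cite{source}]
We call $h$ a \emph{ROCBF on $\Y$} if, for some such $\alpha$,
\begin{align}\label{eq:rocbf}
\sup_{u\in\Uu}\Big[B(\hat X(y),t,u)-\Lip_B(y,t,u)\Delta_X(y)\Big]\ge0\qquad\text{for all }(y,t)\in\Y\times\Rp .
\end{align}
The set of $u\in\Uu$ for which the bracket is nonnegative is denoted by $\Uu_{\mathrm s}(y,t)$.
\end{definition}

\begin{theorem}\label{thm:1}
Under Assumption~\ref{ass:model}, let $h$ be a ROCBF on $\Y$, let $\Omega=Y^{-1}(\Y)$ be open, and let
\begin{align}\label{eq:C}
\Cc=\{x\in\Omega\mid h(x)\ge0\}.
\end{align}
Let $U:\Y\times\Rp\to\Uu$ be continuous in $y$ and piecewise continuous in $t$ in the sense of Section~\ref{sec:background}, with $U(y,t)\in\Uu_{\mathrm s}(y,t)$ for all $(y,t)$. Then every solution of \eqref{eq:system} that starts in $\Cc$ stays in $\Cc$. If $\Cc$ is compact, every maximal solution starting in $\Cc$ has $\I=[0,\infty)$, so that $\Cc$ is robustly output controlled forward invariant under $U$.
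\end{theorem}

This contains \cite[Theorem~1]{source}. There, $\Y$ is open, $\Cc=\{x\in\RR^n\mid h(x)\ge0\}$, and $Y(\Cc)\subseteq\Y$. The last inclusion says that $\Cc\subseteq\Omega$, which gives \eqref{eq:C}.

The idea of the proof is that the inequality $\dot h\ge-\alpha(h)$ lets $h$ decrease only where $h$ is positive. Multiplication by $\min\{h,0\}$ discards that region and turns the left-hand side into an exact derivative:
\[
\frac{d}{dt}\min\{h,0\}^2=2\min\{h,0\}\,\dot h\le0 .
\]
A comparison argument also bounds how fast $h$ can decay inside $\Cc$, which the theorem does not ask for. Our invariance step uses only the sign of $\alpha$ on the negative axis.

\section{ROCBFs Learned from Expert Demonstrations}
\label{sec:learning}

We now turn to the conditions under which finitely many constraints on $h$ imply \eqref{eq:rocbf}. The sets and constants are those of \cite{source}.

\subsection{The Datasets}

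The demonstrations form a finite set $\Zd$ of triples $(y_i,t_i,u_i)\in Y(\RR^n)\times\Rp\times\Uu$. Let $\Zs$ be the set of state estimates $x_i:=\hat X(y_i)$, and let $\Zu$ be a nonempty subset of $\Zs$.\footnote{In \cite{source}, $\Zu$ consists of the $x_i$ at distance at least $(\gs+\gu)/L_h$ from $\ZN$, for a parameter $L_h<\gu/\epsilon_\N$. The proof works for any subset.} For $\epsilon,\sigma>0$, define
\begin{align*}
\D'&:=\bigcup_{x_i\in\Zs}\B_\epsilon(x_i), & \D&:=\mathrm{int}(\D'),\\
\underline\D&:=\bigcup_{x_i\in\Zu}\B_\epsilon(x_i), & \N&:=\big(\bd(\D)\oplus\B_\sigma(0)\big)\setminus\D,
\end{align*}
where $\bd$ is the boundary and $\oplus$ the Minkowski sum. It is assumed that $\D\subseteq\Ss$. The layer $\N$ is sampled by a finite $\epsilon_\N$-net $\ZN\subseteq\N$, so each point of $\N$ is within distance $\epsilon_\N$ of a point of $\ZN$. The measurement domain and the learned set are
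\[
\Y:=Y(\D),\qquad \Cc:=\{x\in\N\cup\D\mid h(x)\ge0\}.
\]
Finally, let $\bar\Delta_X:=\sup_{y\in\Y}\Delta_X(y)$. This bound has to cover the demonstrations, that is,
\begin{align}\label{eq:cover}
\|X(y_i)-x_i\|\le\bar\Delta_X\qquad\text{for all }i .
\end{align}
Inequality \eqref{eq:cover} is automatic when all $y_i$ lie in $\Y$ or when $\Delta_X$ is constant. It is also used in the proof of \cite[Lemma~1]{source}.

\subsection{Conditions Guaranteeing a Valid ROCBF}

Fix $\alpha$ as in Section~\ref{sec:rocbf} and a function $\overline\Lip_B$ with $\overline\Lip_B\ge\Lip_B$ on $\Y\times\Rp\times\Uu$. Put
\[
q(y,t,u):=B(\hat X(y),t,u)-\overline\Lip_B(y,t,u)\Delta_X(y),\qquad \bar\epsilon:=\Lip_Y\cdot(\epsilon+\bar\Delta_X),
\]
where $\Lip_Y$ is a Lipschitz constant of $Y$ on $\D\oplus\B_{2\bar\Delta_X}(0)$. Each datapoint comes with local constants:
\begin{itemize}
\item $\Lip_h(z)$ is a Lipschitz constant of $h$ on $\B_{\epsilon_\N}(z)$ if $z\in\ZN$, and on $\B_\epsilon(z)$ if $z\in\Zu$;
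\item $\Lip_{q,i}$ is a Lipschitz constant of $q(\cdot,t_i,u_i)$ on $\B_{\bar\epsilon}(y_i)$;
\item $\Bnd_{q,i}$ bounds $|q(y,t,u_i)-q(y,t',u_i)|$ for all $y\in\B_{\bar\epsilon}(y_i)$ and $t,t'\ge0$.
\end{itemize}
For margins $\gu,\gs,\gd>0$, consider the conditions
\begin{subequations}\label{eq:cond}
\begin{align}
h(z)&\le-\gu, & \Lip_h(z)\,\epsilon_\N&<\gu && \text{for } z\in\ZN,\label{eq:unsafe}\\
h(z)&\ge\gs, & \Lip_h(z)\,\epsilon&\le\gs && \text{for } z\in\Zu,\label{eq:safe}\\
q(y_i,t_i,u_i)&\ge\gd, & \Lip_{q,i}\,\bar\epsilon+\Bnd_{q,i}&\le\gd && \text{for all } i.\label{eq:dyn}
\end{align}
\end{subequations}
The left column lists the constraints of the learning problem in \cite{source}. The right column lists the conditions of \cite[Propositions~1--3]{source} with denominators cleared.

\begin{theorem}\label{thm:2}
Let Assumption~\ref{ass:model} hold and let the data be as above, in particular $\D\subseteq\Ss$, $\Zu\ne\emptyset$, and \eqref{eq:cover}. If a twice continuously differentiable function $h$ satisfies \eqref{eq:cond}, then:
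\begin{enumerate}
\item[(i)] $\emptyset\ne\underline\D\subseteq\Cc\subseteq\D\subseteq\Ss$, and hence $Y(\Cc)\subseteq\Y$;
\item[(ii)] $h$ is a ROCBF on $\Y$;
\item[(iii)] $\Omega=Y^{-1}(\Y)$ is open, and $\Cc$ is compact and satisfies \eqref{eq:C}.
\end{enumerate}
\end{theorem}

Claims (i) and (ii) give \cite[Theorem~2]{source}. By (iii), any control law as in Theorem~\ref{thm:1} keeps the solutions that start in $\Cc$ inside $\Ss$ for all $t\ge0$. As in \cite{source}, the continuity of that control law is a hypothesis.

\section{Conclusion and Summary}

We have shown that the invariance guarantee for ROCBFs follows from the chain rule applied to $\min\{h,0\}^2$. Completeness on a compact safe set needs only local existence and a locally bounded vector field. Under the sampling and margin conditions of Section~\ref{sec:learning}, the validity of a learned ROCBF takes one Lipschitz estimate for each family of constraints.

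\section*{Appendix}
\appendix

\section{Proof of Theorem \ref{thm:1}}

For $(x,t)\in\Omega\times\Rp$, $y:=Y(x)$, and $u:=U(y,t)$, we have
\begin{align}\label{eq:pointwise}
\langle\nabla h(x),f(x,t)\rangle+\alpha(h(x))\overset{(a)}{\ge}B(x,t,u)\overset{(b)}{\ge}B(\hat X(y),t,u)-\Lip_B(y,t,u)\Delta_X(y)\overset{(c)}{\ge}0 .
\end{align}
Here $(a)$ holds because $\|f-\hat F-\hat Gu\|\le\Delta_F+\Delta_G\|u\|$, $(b)$ because $x=X(y)\in\mathcal X(y)$, and $(c)$ because $u\in\Uu_{\mathrm s}(y,t)$.

Let $x:\I\to\Omega$ be a solution with $x(0)\in\Cc$, and put $w(t):=\min\{h(x(t)),0\}$. The function $r\mapsto\min\{r,0\}^2$ has the continuous derivative $2\min\{r,0\}$. Thus $w^2$ is locally absolutely continuous and, almost everywhere,
\begin{align}\label{eq:energy}
\frac{d}{dt}w^2=2w\,\langle\nabla h(x),f(x,t)\rangle\overset{(d)}{\le}-2w\,\alpha(h(x))\overset{(e)}{\le}0 .
\end{align}
Step $(d)$ is \eqref{eq:pointwise} multiplied by $2w\le0$, and $(e)$ holds because $\alpha(r)<0$ for $r<0$. Therefore $w(t)^2\le w(0)^2=0$, that is, $x(t)\in\Cc$ for all $t\in\I$.

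Now let $\Cc$ be compact and $T:=\sup\I<\infty$. Since $f$ is bounded on $\Cc\times[0,T]$, the solution is Lipschitz and extends continuously to $[0,T]$ with $x(T)\in\Cc\subseteq\Omega$. Carath\'eodory's theorem continues it past $T$, so it is not maximal. \qed

\section{Proof of Theorem \ref{thm:2}}

The set $\D$ is open and contains the interior of each ball $\B_\epsilon(x_i)$. Its closure is therefore the compact set $\D'$, and $\D'=\D\cup\bd(\D)\subseteq\D\cup\N$.

(i) Each $x\in\N$ is within $\epsilon_\N$ of some $z\in\ZN$, and each $x'\in\underline\D$ is within $\epsilon$ of some $z'\in\Zu$. By \eqref{eq:unsafe} and \eqref{eq:safe},
\[
h(x)\le-\gu+\Lip_h(z)\,\epsilon_\N<0,\qquad h(x')\ge\gs-\Lip_h(z')\,\epsilon\ge0 .
\]
The first estimate gives $\Cc\subseteq\D$. The second gives $\underline\D\subseteq\Cc$, since $\underline\D\subseteq\D'\subseteq\D\cup\N$.

(ii) Let $y=Y(x)$ with $x\in\D$, and choose $i$ with $\|x-x_i\|\le\epsilon$. By \eqref{eq:cover} and $x_i\in\D$, the points $x$ and $X(y_i)$ lie in $\D\oplus\B_{2\bar\Delta_X}(0)$ and are at most $\epsilon+\bar\Delta_X$ apart. Applying $Y$ gives $\|y-y_i\|\le\bar\epsilon$. Hence, by \eqref{eq:dyn}, for every $t\ge0$,
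\[
q(y,t,u_i)\ge q(y,t_i,u_i)-\Bnd_{q,i}\ge\gd-\Lip_{q,i}\,\bar\epsilon-\Bnd_{q,i}\ge0 .
\]
Since $\Lip_B\le\overline\Lip_B$, this implies $u_i\in\Uu_{\mathrm s}(y,t)$ and thus \eqref{eq:rocbf}.

(iii) As $Y$ is injective, $\Omega=\D$. The inclusions $\Cc\subseteq\D\subseteq\D'\subseteq\D\cup\N$ show that
\[
\Cc=\{x\in\D\mid h(x)\ge0\}=\{x\in\D'\mid h(x)\ge0\},
\]
and the last set is compact. \qed

\section{Why the Conventions Are Needed}
\label{app:conv}

The proofs above do not use this appendix. Its purpose is to show that the four conventions we made explicit are needed for the statements in \cite{source} as well. We write $[r]_+:=\max\{r,0\}$.

\textbf{Openness:} In \cite{source}, the set $\Y=Y(\D)$ is described as open. For $p=n$ this is true by Brouwer's invariance of domain theorem, which says that a continuous injection of $\RR^n$ into itself maps open sets to open sets. For $p>n$, the set $\Y$ is a locally Lipschitz image of a subset of $\RR^n$. It then has measure zero in $\RR^p$ and is not open. Openness of $Y^{-1}(\Y)$ holds in both cases and suffices for Theorem~\ref{thm:1}.

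\textbf{Nonemptiness:} The condition $\Zu\ne\emptyset$ appears in the text preceding \cite[Proposition~1]{source}. We use it only to conclude that $\Cc\neq\emptyset$. Without it, no constraint requires $h$ to be nonnegative anywhere.

\textbf{Local boundedness:} Separate continuity of $U$ in each argument would not give $\I=[0,\infty)$. Take $\dot x=u$ and $y=x$ in the Euclidean plane, with exact models and $\Y=\Uu=\RR^2$. Let $s(x):=[\|x\|^2-1]_+$, $h:=1-s^3$, and $\alpha(r):=r$, so that $\Cc$ is a closed disk. With $\xi(t):=t\,(\cos\frac1{1-t},\sin\frac1{1-t})$, put
\[
U(x,t):=-s(x)x+\Big[1-\frac{2\|x-\xi(t)\|}{1-t}\Big]_+\dot\xi(t)\qquad\text{for }t<1,
\]
and omit the second term for $t\ge1$. That term vanishes unless $(3t-1)/2<\|x\|<(1+t)/2$. For fixed $x$ it is therefore zero when $t$ is near $1$, and $U$ is separately continuous. Since $\nabla h=0$ on the unit disk, $B(x,t,U(x,t))=6s^3\|x\|^2+1-s^3\ge1$. Yet $\xi$ is a solution starting in $\Cc$ that has no limit as $t\uparrow1$.

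\textbf{The error bound at the demonstrations:} Theorem~\ref{thm:2}(ii) is false without \eqref{eq:cover}. Let $n=m=p=1$, $Y(x)=x$, $\Ss=\RR$, $\Uu=\{0\}$, $G=\hat G=0$, and $\Delta_F=\Delta_G=0$. Choose
\[
F(x)=\hat F(x)=-\tfrac x2+12[x-5]_+^2,\qquad h(x)=3-x^2,\qquad\alpha(r)=r,
\]
so that $B=3-24x[x-5]_+^2$. Let $e$ be the continuous function that equals $4$ on $(-\infty,-3]$, $0$ on $[-2,\frac32]$, and $\frac72$ on $[2,\infty)$, and is affine on the two remaining intervals. Put $\hat X(y):=y+e(y)$, $\Delta_X:=e$, and $\overline\Lip_B:=\Lip_B$. The demonstrations $y_i=-5,-4,-3$, with $t_i=u_i=0$, give $x_i=-1,0,1$. For $\epsilon=\sigma=1$ and $\Lip_Y=1$ we obtain
\[
\D=\Y=(-2,2),\qquad\N=\{2\le|x|\le3\},\qquad\bar\Delta_X=\tfrac72,\qquad\bar\epsilon=\tfrac92 .
\]
All of \eqref{eq:cond} holds:
\begin{itemize}
\item For \eqref{eq:unsafe}, take $\ZN=\N\cap\frac1{10}\mathbb Z$, $\epsilon_\N=\frac1{10}$, $\Lip_h(z)=7$, and $\gu=1$.
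\item For \eqref{eq:safe}, take $\Zu=\{0\}$ and $\Lip_h(0)=\gs=2$. This is the subset selected in \cite{source} when $L_h=2$.
\item For \eqref{eq:dyn}, note that every $y\in\B_{\bar\epsilon}(y_i)$ satisfies $y\le\frac32$. Then $\mathcal X(y)=[y,y+2e(y)]\subseteq(-\infty,5]$, so $q=3$ on these balls. Take $\gd=3$, $\Lip_{q,i}=\frac12$, and $\Bnd_{q,i}=0$.
\end{itemize}
However, $\hat X(y)\to\frac{11}2$ as $y\uparrow2$, and at $x=\frac{11}{2}$ both $h$ and $h'F=-\frac{11}4$ are negative. Thus \eqref{eq:rocbf} fails for $y\in\Y$ close to $2$, whichever $\alpha$ is used. The only hypothesis violated is \eqref{eq:cover}, since each demonstration has estimation error $4>\bar\Delta_X$.

\end{document}
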